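# LOCAL MINIMA OF WASSERSTEIN GANS WITH SMOOTH GENERATORS: A SHARP DIMENSION CRITERION AND PROVABLE MODE DROPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a perfect discriminator and unlimited generator capacity remove the bad local minima of a generative adversarial network (GAN). We study the exact $p$-Wasserstein loss over all $C^k$ generators from the sphere $S^d$ to $\mathbb R^D$. We prove that a spurious local minimum exists, for some $k$ and some Ahlfors regular target of dimension $\alpha$, if and only if $d<D$ and $d\le\alpha<d+2-p$. For the Wasserstein GAN ($p=1$) and data on a manifold of positive codimension, the only latent dimension that can be bad is thus the dimension of the manifold. For every compactly supported target, a local minimum generates only points in the support of the data, so its errors are errors of coverage. Such minima also attract training. For a target supported on two circles, we prove that stochastic subgradient descent with small decreasing stepsizes, applied to an infinitely wide two-layer tanh generator in the neural tangent kernel limit, converges with positive probability over the random initialization to a distribution that omits one circle.

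## 1 INTRODUCTION

A Wasserstein GAN (Arjovsky et al., 2017) fits a generator $g$ to a distribution $Q$ on $\mathbb R^D$ by solving

$$\min_g\ \max_{f\ 1\text{-Lipschitz}}\ \mathbb E\big[f(g(Z))-f(Y)\big],\qquad Y\sim Q, \tag{1.1}$$

where $Z$ is a $d$-dimensional latent variable. The objective was designed for data concentrated near a low-dimensional manifold. When training misses a mode, one may blame a weak discriminator or a small generator, and existing theory suggests that nothing else is at fault. Anonymous (n.d.) bounds the total variation error at stationary points of a regularized version of (1.1) when the generator is a wide smooth network. No et al. (2021) show that an infinitely wide generator has no spurious stationary points against a finite smooth discriminator.

The first of these results assumes that the generated and real distributions have densities on $\mathbb R^D$. It therefore requires $d\ge D$ and excludes manifold data. The second does not use the Lipschitz class in (1.1). This leaves a basic question open: with the exact Wasserstein loss and an arbitrarily expressive smooth generator, is every local minimum global?

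We answer this question for a spherical latent space. The answer depends on how $d$ compares with the intrinsic dimension $\alpha$ of the data. For (1.1) and Ahlfors regular targets with $\alpha<D$, there are three regimes.

| Latent dimension | Spurious local minima | Reason |
|---|---|---|
| $d>\alpha$ | none | spare latent directions let the generator split its mass |
| $d\le\alpha<d+1$ | exist for some targets | the fitted data hold the generator in place |
| $d\le\alpha-1$ | none | the generator lowers the loss by buckling |

**Our Contributions.** First, we prove a sharp criterion, for every exponent $p\ge1$, for the existence of spurious local minima in the $C^k$ topologies (Theorem 4.5). The positive half holds for general compactly supported targets, and shows that local minima never generate points outside the support of the data (Theorem 4.4). Second, we exhibit a broad class of targets for which (1.1) has a $C^1$-local minimum that drops a minority component. The dropped mass can be arbitrarily close to one half, and adding width does not remove the minimum (Theorem 4.1). Third, for $d=1$ and $D=2$, we prove that such a minimum attracts stochastic subgradient descent in the infinite-width limit, with positive probability from the random initialization of a tanh network (Theorem 4.2 and Corollary 4.3).

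**Related Work.** Sanjabi et al. (2018) prove convergence to stationary points for regularized transport losses. Lei et al. (2020) and Allen-Zhu & Li (2023) obtain global guarantees for structured targets. The closest results on wide generators are those of Anonymous (n.d.) and No et al. (2021). Our theorems do not contradict them. They show that the conclusions do not extend to the exact loss on manifold data.

Bad minima are known to arise from other causes: separable losses on finitely many samples (Sun et al., 2020), kernel discriminators (Becker et al., 2022), and minibatch bias (Stanczuk et al., 2021). Sun et al. (2020) leave the landscape of the Wasserstein GAN open. None of these causes is present here.

Two of our mechanisms have precedents in statistics. Duchamp & Stuetzle (1996) show that principal curves are saddle points of the mean squared distance because of high-frequency perturbations; see also Martínez-Morales (2004). Lemma 5.2 carries this idea to optimal transport, where both marginals must be preserved and the target may be singular. The stability of a dominant component under an unsquared distance appears in robust subspace recovery (Lerman & Zhang, 2014), where the model is finite-dimensional. Kobayashi et al. (2024) study transport fitting under a Sobolev budget, with free weights on the fitted surface.

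**Notation.** We write $|\cdot|$ for the Euclidean norm, $g_\#P$ for the pushforward of $P$ by $g$, and $U_\rho$ for the uniform distribution on the centered sphere of radius $\rho$ in $\mathbb R^{d+1}$. The constant $C$ may change from line to line.

## 2 BACKGROUND

### 2.1 The Wasserstein Loss

Let $d\ge1$, let $P$ be the uniform distribution on $S^d\subset\mathbb R^{d+1}$, and let $Q$ be a compactly supported probability measure on $\mathbb R^D$. For $p\ge1$ and a continuous $g:S^d\to\mathbb R^D$, define

$$\Phi_p(g)=W_p^p(g_\#P,Q)=\min_\pi\ \mathbb E_{(Z,Y)\sim\pi}\,|g(Z)-Y|^p, \tag{2.1}$$

where $\pi$ ranges over couplings of $P$ and $Q$. We write $X=g(Z)$ and $c(x)=|x|^p$. By Kantorovich duality (Villani, 2008, Chapter 5), $\Phi_1(g)$ is the inner maximum in (1.1). Moreover, an optimal discriminator $f$ and an optimal coupling satisfy $f(X)-f(Y)=|X-Y|$ almost surely.

Some measurable map pushes $P$ to $Q$, and smooth maps are dense in $L^p(P)$. Hence the infimum of $\Phi_p$ over smooth generators is zero, whatever the value of $d$.

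### 2.2 Intrinsic Dimension

We call $Q$ *$\alpha$-regular* (Ahlfors regular of dimension $\alpha$) if

$$C^{-1}r^\alpha\le Q(B_r(y))\le Cr^\alpha\qquad\text{for all } y\in\operatorname{supp}Q,\ 0<r\le1.$$

The support then has Hausdorff dimension $\alpha$. A continuous positive density on a closed $\alpha$-dimensional submanifold, connected or not, is an example.

## 3 WIDE GENERATORS AND STOCHASTIC SUBGRADIENT DESCENT

### 3.1 Local Minima in Function Space

**Definition 3.1.** Let $k\ge1$. A map $g\in C^k(S^d,\mathbb R^D)$ is a *$C^k$-local minimum* of $\Phi_p$ if $\Phi_p(g+v)\ge\Phi_p(g)$ whenever $\|v\|_{C^k}$ is sufficiently small. It is a *local minimum* if this holds for some $k$. It is *spurious* if $\Phi_p(g)>0$.

This definition models a generator that can realize every small smooth perturbation. Suppose a network depends continuously on its parameters in the $C^k$ norm, as every feedforward network with smooth activations does. Then any parameter representing a $C^k$-local minimum is a local minimum in parameter space, regardless of width and depth.

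### 3.2 The Infinite-Width Limit

For the dynamics we take $d=1$, $D=2$ and $p=1$, and identify $S^1$ with $\mathbb R/2\pi\mathbb Z$ and $\mathbb R^2$ with $\mathbb C$. Consider a kernel

$$K(z,z')=\sum_{n\in\mathbb Z}\lambda_ne^{in(z-z')},\qquad \lambda_n=\lambda_{-n}>0,\qquad \sum_nn^4\lambda_n<\infty. \tag{3.1}$$

Let $\mathcal H$ be the real Hilbert space of maps $g:S^1\to\mathbb C$ with $\|g\|_{\mathcal H}^2=\sum_n|\hat g_n|^2/\lambda_n<\infty$. By Cauchy–Schwarz, $\|g\|_{C^2}\le C_K\|g\|_{\mathcal H}$. Since $\mathcal H$ contains all trigonometric polynomials, $\inf_{\mathcal H}\Phi_1=0$.

Our main example is the network

$$g_\theta(z)=\frac1{\sqrt m}\sum_{r=1}^ma_r\tanh\big(\theta_r^\top x(z)\big),\qquad x(z)=(\cos z,\sin z,1)/\sqrt2.$$

The output weights $a_r$ are uniform on $\{\pm1/\sqrt2\}^2$ and fixed. The hidden weights are initialized from $N(0,I_3)$ and trained. This is the architecture of Anonymous (n.d.) with a bias.

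Let $b_j$ be the square of the $j$th normalized Hermite coefficient of $\tanh$, and set $\rho=\cos^2((z-z')/2)$. In the limit $m\to\infty$ (Daniely et al., 2016; Jacot et al., 2018), the initial generator $g_0$ is a centered Gaussian process with independent coordinates. Its covariance and the neural tangent kernel are

$$\Sigma(z,z')=\tfrac12\sum_jb_j\rho^j,\qquad K(z,z')=\tfrac12\sum_jjb_j\rho^j. \tag{3.2}$$

**Lemma 3.2.** The kernel in (3.2) satisfies (3.1). The process $g_0$ lies in $\mathcal H$ almost surely, and it lies in any given open ball of $\mathcal H$ with positive probability.

### 3.3 Gradient Algorithm

The loss $\Phi_1$ is Lipschitz on $\mathcal H$ but not differentiable. Following Clarke (1983), let

$$\Phi_1^\circ(g;v)=\limsup_{\tilde g\to g,\ s\downarrow0}\frac{\Phi_1(\tilde g+sv)-\Phi_1(\tilde g)}s,$$

and let $\partial\Phi_1(g)$ be the set of $\xi\in\mathcal H$ with $\langle\xi,v\rangle_{\mathcal H}\le\Phi_1^\circ(g;v)$ for all $v$. Writing $\mathbb E_t$ for expectation given the past, we study

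$$g_{t+1}=g_t-\eta_t\zeta_t,\qquad \mathbb E_t[\zeta_t]\in\partial\Phi_1(g_t),\qquad \mathbb E_t\|\zeta_t\|_{\mathcal H}^2\le G^2, \tag{3.3}$$

with deterministic stepsizes $\eta_t>0$.

This covers the usual estimator whenever $X\ne Y$ almost surely under an optimal coupling for $g_t$. Draw $(Z,Y)$ from that coupling and put $\zeta_t=K(\cdot,Z)e$, where $e=(X-Y)/|X-Y|$. The vector $e$ is the gradient of the optimal discriminator at $X$ whenever that gradient exists. Holding the coupling fixed gives $\Phi_1(g_t-sv)\le\Phi_1(g_t)-s\,\mathbb E[e\cdot v(Z)]+o(s)$, so $\mathbb E_t[\zeta_t]\in\partial\Phi_1(g_t)$.

## 4 MAIN RESULTS

### 4.1 Local Minima That Drop a Mode

**Theorem 4.1.** Let $d<D$, and let $g^*:S^d\to\mathbb R^D$ be a smooth embedding with image $M$. Let $\Pi:\mathbb R^D\to M$ be a measurable nearest-point map. Suppose $Q=Q_0+Q_1$, where $Q_0$ is concentrated on $M$, $Q_1\ne0$ is concentrated off $M$, and for some $b<1/2$,

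$$g^*_\#P=Q_0+\Pi_\#Q_1,\qquad \Pi_\#Q_1\le b\,g^*_\#P.$$

Then $\Phi_1(g^*)=\int\operatorname{dist}(y,M)\,dQ_1(y)>0$. There is $\varepsilon>0$, depending only on $g^*$ and $b$, such that $\|g-g^*\|_{C^1}\le\varepsilon$ implies

$$\Phi_1(g)\ \ge\ \Phi_1(g^*)+\frac{1-2b}2\,\mathbb E\operatorname{dist}(g(Z),M).$$

The hypothesis is not delicate. Take any smooth positive density on a smoothly embedded sphere $M$. Mix in, with small weight, any compactly supported component off $M$ whose projection onto $M$ has a smooth density. A suitable $g^*$ then exists, because two smooth positive probability densities on $M$ are related by a diffeomorphism (Moser, 1965).

The simplest instance is $Q=(1-q)U_1+qU_2$ with $0<q<1/2$ and $g^*(z)=z$. The softplus, GELU and SiLU activations satisfy $\sigma(t)-\sigma(-t)=t$, so a two-layer network of any width $m\ge2(d+1)$ represents $g^*$. Thus every such width has a local minimum, in the weights of both layers, with loss $q$ and total variation error $q$. Meanwhile the best achievable loss tends to zero as $m\to\infty$.

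If $Q$ is replaced by a noisy or empirical version $Q'$, the loss changes uniformly by at most $W_1(Q,Q')$. No move within the $\varepsilon$-neighborhood can then improve on $g^*$ by more than $2W_1(Q,Q')$.

### 4.2 Convergence to a Spurious Minimum

In infinite dimensions a local minimum need not trap an algorithm, since the surrounding barrier can have height zero. The next theorem shows that this one does. Let $\mathcal O=\{z\mapsto e^{i(z+\varphi)}:\varphi\in\mathbb R\}$.

**Theorem 4.2.** Let $d=1$, $D=2$ and $Q=\frac9{10}U_1+\frac1{10}U_2$. For every kernel satisfying (3.1) there is $r>0$ with the following property. Suppose

$$\operatorname{dist}_{\mathcal H}(g_0,\mathcal O)\le r/2,\qquad \sum_t\eta_t=\infty,\qquad G^2\sum_t\eta_t^2\le r^2/4.$$

Then, with probability at least $1/2$, the iterates (3.3) satisfy $\sup_{t,z}|g_t(z)|\le1.01$, and

$$W_1\big((g_t)_\#P,\,U_1\big)\to0,\qquad \Phi_1(g_t)\to\tfrac1{10}.$$

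Combining this with Lemma 3.2 gives the following.

**Corollary 4.3.** For this target and these stepsizes, the infinitely wide tanh generator (3.2), started from its random initialization, omits the outer circle forever with positive probability.

We make no claim that this probability is large. Its positivity rules out a general almost-sure convergence guarantee for (3.3), even with a universal generator and an exact discriminator.

### 4.3 Global Optimality of Local Minima

**Theorem 4.4.** Let $p\ge1$, let $Q$ be compactly supported, and let $g$ be a local minimum of $\Phi_p$. Then $g(S^d)\subset\operatorname{supp}Q$. Moreover, $g_\#P=Q$ if any one of the following holds:

1. $d\ge D$;
2. $\operatorname{supp}Q$ has zero $d$-dimensional Hausdorff measure;
3. $p<2$ and $Q(B_r(y))\le Cr^{d+2-p}$ for all $y\in\mathbb R^D$ and $0<r\le1$;
4. $p\ge2$.

Case 1 is the dimension regime of Anonymous (n.d.). For exact local minima of the unregularized loss, it needs no assumption on densities or on the regularity of the discriminator.

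Theorem 4.4 does not assert that a local minimum exists. In case 3, for instance, no $C^1$ map pushes $P$ to $Q$, so there is none. It also gives no rate of escape and no guarantee at a fixed finite width.

Within the regular targets, these four cases are exhaustive.

**Theorem 4.5 (Main Theorem).** Let $p\ge1$ and $0\le\alpha\le D$. There is an $\alpha$-regular target for which $\Phi_p$ has a spurious local minimum if and only if

$$d<D\qquad\text{and}\qquad d\le\alpha<d+2-p.$$

In this range, the example can be chosen to be a $C^k$-local minimum for every $k\ge2/(d+2-p-\alpha)$.

For $p=1$, the condition reads $d=\lfloor\alpha\rfloor<D$.

## 5 PROOF SKETCH

**Attraction to the Spurious Minimum.** Moving part of the generator a distance $h$ toward the minority component saves $h$ on the minority mass and costs $h$ on the majority mass. To do better, the generator would have to separate the two, which requires a large derivative. This is the content of Theorem 4.1.

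For the dynamics we need more, namely that descent directions point toward $\mathcal O$. Let $w(g)=g-e^{i\arg\hat g_1}e^{iz}$, which is the difference between $g$ and its nearest point of $\mathcal O$ in $\mathcal H$.

**Lemma 5.1.** Let $Q=\frac9{10}U_1+\frac1{10}U_2$ and $\Delta(g)=\Phi_1(g)-\frac1{10}$. There is an absolute constant $\varepsilon\in(0,0.01)$ such that every $g\in\mathcal H$ with $\|w(g)\|_{C^2}<\varepsilon$ satisfies $\Delta(g)\ge0$, $\ \mathbb E|w(g)(Z)|\le C\sqrt{\Delta(g)}$, and

$$\langle\xi,w(g)\rangle_{\mathcal H}\ge\Delta(g)/4\qquad\text{for all }\xi\in\partial\Phi_1(g).$$

The proof avoids regularity theory for the optimal coupling. The tangential part of $w(g)$ only changes the density along a fixed curve, and the loss is convex in that density.

**Escape from All Other Configurations.** In the next three lemmas, $g$ is a $C^k$-local minimum of $\Phi_p$ and $(Z,Y)$ follows an optimal coupling.

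**Lemma 5.2.** Let $B\subset S^d$ be open. Suppose that $p\ge2$, or that $\Pr(Z\in B,\ |X-Y|\le r)\le Cr^{2-p}$ for all $0<r\le1$. Then $X=Y$ almost surely on $\{Z\in B\}$.

The idea is to add a ripple of amplitude $a$ and frequency $N$, and to slide two parts of the coupling in opposite latent directions. The gain is of order $a^2N$, while the cost is of order $a^2\log(1/a)$.

**Lemma 5.3.** $X=Y$ almost surely on $\{\operatorname{rank}Dg(Z)<d\}$.

Here we sort the transported mass along a direction in which $g$ is almost constant, and then move the sorted part.

**Lemma 5.4.** If $d=D$, then $X=Y$ almost surely on $\{\operatorname{rank}Dg(Z)=d\}$.

These lemmas give Theorem 4.4. For the remaining half of Theorem 4.5, we place a fractal stack of spheres around $S^d$. Displacing the generator by $H$ costs $\int|H|^{p+\alpha-d}$, while buckling gains at most $C\int|\nabla H|^2$. An interpolation inequality shows that the cost dominates when $p+\alpha-d<2$.

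## REFERENCES

Z. Allen-Zhu and Y. Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. *ICLR*, 2023.

Anonymous. Provable convergence and global optimality of generative adversarial network. Manuscript, n.d.

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Annals of Statistics*, 24, 1996.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

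F. Kobayashi, J. Hayase, and Y.-H. Kim. Monge-Kantorovich fitting with Sobolev budgets. arXiv:2409.16541, 2024.

Q. Lei, J. D. Lee, A. G. Dimakis, and C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.

G. Lerman and T. Zhang. $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40, 2014.

J. L. Martínez-Morales. Geometric data fitting. *Abstract and Applied Analysis*, 2004.

J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120, 1965.

L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 1959.

A. No, T. Yoon, S. Kwon, and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. *ICML*, 2021.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

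M. Sanjabi, J. Ba, M. Razaviyayn, and J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. *NeurIPS*, 2018.

J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

*Proof.* The $n$th Fourier coefficient of $\cos^{2j}(z/2)$ is $c_{j,n}=4^{-j}\binom{2j}{j+n}$. The Fourier coefficients of $\Sigma$ and $K$ are therefore

$$\Sigma_n=\tfrac12\sum_jb_jc_{j,n},\qquad \lambda_n=\tfrac12\sum_jjb_jc_{j,n}.$$

For $j\ge1$, standard binomial estimates give $\sum_nn^4c_{j,n}\le Cj^2$ and $c_{j,n}\le e^{-n^2/j}$. They also give $c_{j,n}\ge(2\sqrt j)^{-1}e^{-Cn^2/j}$ for $|n|\le j/2$. The first three derivatives of $\tanh$ are bounded, so $\sum_jj^3b_j<\infty$. Hence $\sum_nn^4\lambda_n<\infty$.

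We have $\tanh x=\int_0^\infty\sin(\xi x)/\sinh(\pi\xi/2)\,d\xi$. For odd $j$, the $j$th normalized Hermite coefficient of $\sin(\xi x)$ is $\pm\xi^je^{-\xi^2/2}/\sqrt{j!}$, with a sign that depends only on $j$. Thus

$$\sqrt{b_j}=\frac1{\sqrt{j!}}\int_0^\infty\frac{\xi^je^{-\xi^2/2}}{\sinh(\pi\xi/2)}\,d\xi\ \ge\ e^{-C\sqrt j},$$

where we restrict the integral to $[\sqrt j,\sqrt j+1]$ and use Stirling's formula. In particular, all $\Sigma_n$ and $\lambda_n$ are positive.

For large $n$, choosing an odd $j$ of order $n^{4/3}$ gives $\lambda_n\ge e^{-Cn^{2/3}}$. Splitting the sum for $\Sigma_n$ at $j=n^{5/4}$ gives $\Sigma_n\le Ce^{-n^{3/4}}+n^{-5/4}\lambda_n$. Hence $\sum_n\Sigma_n/\lambda_n<\infty$.

So $g_0$ is a centered Gaussian element of $\mathcal H$ whose covariance has the positive eigenvalues $\Sigma_n/\lambda_n$. A nondegenerate Gaussian measure on a separable Hilbert space has full support. □

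## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

*Proof.* Write $\varrho(x)=\operatorname{dist}(x,M)$ and $\mu^*=g^*_\#P$. Leaving $Q_0$ in place and sending $\Pi(y)$ to $y$ for the rest shows that $\Phi_1(g^*)\le\int\varrho\,dQ_1$. The reverse inequality holds because $\mu^*$ is supported on $M$.

Fix $\delta>0$. If $\varepsilon$ is small, $g$ takes values in a tubular neighborhood of $M$, where $\Pi$ is smooth. Then $T=\Pi\circ g$ is a diffeomorphism onto $M$ that is $C^1$-close to $g^*$. We may assume that $T_\#P\le(1+\delta)\mu^*$, and that $n=g\circ T^{-1}-\mathrm{id}_M$ is $\delta$-Lipschitz for the Euclidean distance. The image of $g$ is $\{y'+n(y'):y'\in M\}$, and $\varrho(y'+n(y'))=|n(y')|$.

Take $x=y'+n(y')$ and $y\in M$, and put $s=|x-y|+\varrho(x)$. Since $\varrho(x)\le|x-y|$, we have $|n(y')|\le s/2$. Also $|y-y'|\le s$. Hence $|n(y)|\le s/2+\delta s$, that is,

$$|x-y|+\varrho(x)\ge\frac{2|n(y)|}{1+2\delta}\qquad(y\in M).$$

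For $y\notin M$ we use $|x-y|+\varrho(x)\ge\varrho(y)$ instead. Integrating against an optimal coupling for $g$ gives

$$\Phi_1(g)+\mathbb E\varrho(X)\ge\int\varrho\,dQ_1+\frac2{1+2\delta}\int|n|\,dQ_0.$$

Finally, $Q_0\ge(1-b)\mu^*\ge\frac{1-b}{1+\delta}T_\#P$ and $\int|n|\,d(T_\#P)=\mathbb E\varrho(X)$. Therefore

$$\Phi_1(g)-\Phi_1(g^*)\ge\Big(\frac{2(1-b)}{(1+2\delta)(1+\delta)}-1\Big)\mathbb E\varrho(X).$$

The bracket tends to $1-2b$ as $\delta\to0$, which proves the theorem. □

### B.2 Proof of Theorem 4.2

*Proof.* We use a stopped version of the argument of Robbins & Siegmund (1971). Take $\varepsilon$ from Lemma 5.1 and put $r=\varepsilon/C_K$. Let $V_t=\operatorname{dist}_{\mathcal H}(g_t,\mathcal O)^2$, $\Delta_t=\Delta(g_t)$ and $\tau=\inf\{t:V_t\ge r^2\}$.

For $t<\tau$ we have $V_{t+1}\le\|w(g_t)-\eta_t\zeta_t\|_{\mathcal H}^2$, so Lemma 5.1 gives

$$\mathbb E_tV_{t+1}\le V_t-\tfrac12\eta_t\Delta_t+G^2\eta_t^2.$$

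Consequently,

$$V_{t\wedge\tau}+\tfrac12\sum_{s<t\wedge\tau}\eta_s\Delta_s+G^2\sum_{s\ge t}\eta_s^2$$

is a nonnegative supermartingale with initial value at most $r^2/2$. The maximal inequality gives $\Pr(\tau<\infty)\le1/2$. On $\{\tau=\infty\}$, we have $|g_t|\le1+\varepsilon$ for all $t$, and $\sum_t\eta_t\Delta_t<\infty$ almost surely.

The martingale $\sum_t\eta_t(\zeta_t-\mathbb E_t\zeta_t)$ is bounded in $L^2$, so it converges almost surely in $\mathcal H$. Since $\Phi_1$ is Lipschitz and $\|\mathbb E_t\zeta_t\|_{\mathcal H}\le G$,

$$|\Delta_{t'}-\Delta_t|\le C\sum_{s=t}^{t'-1}\eta_s+o(1)\qquad\text{as }t\to\infty,\text{ uniformly in }t'>t.$$

Suppose $\Delta_t\ge2\delta>0$ infinitely often. Because $\eta_t\to0$ and $\sum_t\eta_t=\infty$, there are then infinitely many disjoint time intervals, each with total stepsize at least $\delta/(4C)$, on which $\Delta_s\ge\delta$. This contradicts $\sum_t\eta_t\Delta_t<\infty$.

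Hence $\Delta_t\to0$ almost surely on $\{\tau=\infty\}$. By Lemma 5.1, $W_1((g_t)_\#P,U_1)\le\mathbb E|w(g_t)(Z)|\le C\sqrt{\Delta_t}\to0$. □

### B.3 Proof of Theorem 4.4

*Proof.* Suppose $g(z_0)\notin\operatorname{supp}Q$. Then $|X-Y|$ is bounded away from zero when $Z$ lies in a small ball $B$ around $z_0$. The hypothesis of Lemma 5.2 holds on $B$ and its conclusion fails, a contradiction. Thus $g(S^d)\subset\operatorname{supp}Q$.

In each of the four cases we show that $X=Y$ almost surely.

1. If $d>D$, the rank is always below $d$ and Lemma 5.3 applies. If $d=D$, combine Lemmas 5.3 and 5.4.
2. If $Dg$ had rank $d$ at some point, $g$ would be bi-Lipschitz near that point. Then $g(S^d)\subset\operatorname{supp}Q$ would have positive $d$-dimensional measure. So the rank is everywhere below $d$, and Lemma 5.3 applies.
3. Since $g$ is Lipschitz, the $r$-neighborhood of $g(S^d)$ is covered by $Cr^{-d}$ balls of radius $r$. Hence $\Pr(|X-Y|\le r)\le Cr^{2-p}$. Apply Lemma 5.2 with $B=S^d$.
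4. Apply Lemma 5.2 with $B=S^d$. □

### B.4 Proof of Theorem 4.5

*Proof.* Suppose the stated condition fails. If $d\ge D$, $\alpha<d$ or $p\ge2$, apply case 1, 2 or 4 of Theorem 4.4, respectively. Otherwise $p<2$ and $\alpha\ge d+2-p$, and case 3 applies.

Now suppose the condition holds. Put $\beta=\alpha-d\in[0,1)$ and $\gamma=p+\beta\in[1,2)$. Let $\nu\ne\delta_0$ be a symmetric $\beta$-regular probability measure on $[-1/2,1/2]$ whose support contains $0$. For $\beta=0$, take three atoms. For $\beta>0$, symmetrize a self-similar Cantor measure on $[0,1/2]$.

Let $Q$ be the law of $(1+T)\omega\in\mathbb R^{d+1}\subset\mathbb R^D$, where $T\sim\nu$ and $\omega\sim P$ are independent. This target is $\alpha$-regular. For $g^*(z)=z$, radial transport is optimal and $\Phi_p(g^*)=\mathbb E|T|^p>0$.

Fix an integer $k\ge2/(2-\gamma)$, so that $k\ge2$, and let $\|g-g^*\|_{C^k}\le\varepsilon$. For small $\varepsilon$, the image $S$ of $g$ is a graph

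$$S=\big\{x(\omega)=\big((1+h(\omega))\omega,\ n(\omega)\big):\omega\in S^d\big\}\subset\mathbb R^{d+1}\times\mathbb R^{D-d-1},$$

where $H=(h,n)$ satisfies $\|H\|_{C^k}\le C\varepsilon$. Every coupling satisfies $|X-Y|\ge\operatorname{dist}(Y,S)$, so it suffices to bound this distance from below.

*The gain from buckling.* Let $y=(1+t)\omega$ with $|t|\le1/2$, and put $a=(t,0)-H(\omega)$, so that $|a|\le1$. If $\omega'$ is at geodesic distance $s$ from $\omega$, then for small $\varepsilon$,

$$\begin{aligned}|y-x(\omega')|^2&=|(t,0)-H(\omega')|^2+(1+t)(1+h(\omega'))|\omega-\omega'|^2\\&\ge|a|^2-2|a|\big(|\nabla H(\omega)|s+C\varepsilon s^2\big)+s^2/10\\&\ge|a|^2\big(1-20|\nabla H(\omega)|^2\big).\end{aligned}$$

Since $p<2$, this gives $\operatorname{dist}(y,S)^p\ge|a|^p-20|\nabla H(\omega)|^2$.

*The cost of displacement.* For a fixed vector $H$, convexity gives

$$\tfrac12|(t,0)-H|^p+\tfrac12|(t,0)+H|^p\ge\max\{|t|^p,|H|^p\}.$$

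By the symmetry and regularity of $\nu$, there is $c_0>0$ such that

$$\mathbb E|(T,0)-H|^p-\mathbb E|T|^p\ge\tfrac12|H|^p\,\nu\big([-|H|/2,|H|/2]\big)\ge c_0|H|^\gamma.$$

Combining the two estimates,

$$\Phi_p(g)-\Phi_p(g^*)\ge c_0\int|H|^\gamma\,dP-20\int|\nabla H|^2\,dP. \tag{B.1}$$

*Interpolation.* Put $\ell=\gamma k/(k-1)$, which is at most $2$ by the choice of $k$. The Gagliardo–Nirenberg inequality (Nirenberg, 1959), transferred to $S^d$ by a partition of unity, states that

$$\|\nabla H\|_{L^\ell}\le C\|H\|_{C^k}^{1/k}\|H\|_{L^\gamma}^{1-1/k}.$$

As $|\nabla H|\le1$, we obtain $\int|\nabla H|^2\le\int|\nabla H|^\ell\le C\varepsilon^{\ell/k}\int|H|^\gamma$. For small $\varepsilon$, the right side of (B.1) is therefore nonnegative. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

*Proof.* Put $q=1/10$, and write $\langle\cdot\rangle$ for the average over $z$. All implicit constants are absolute. After rotating the output, we may assume that $\hat g_1>0$, so $w=g-e^{iz}$. Write

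$$g=(1+h)e^{i\Theta},\qquad \Theta(z)=z+u(z),\qquad \|h\|_{C^2}+\|u\|_{C^2}=O(\varepsilon).$$

The condition $\operatorname{Im}\hat g_1=0$ becomes $\langle(1+h)\sin u\rangle=0$.

Fix an optimal coupling, and define the events $I=\{|Y|=1\}$ and $J=\{|Y|=2\}$. Let $s\in[0,\pi]$ be the angle between $X$ and $Y$. Define

$$\mathcal E=|X-Y|-\big||X|-|Y|\big|\ge0,\qquad A=\langle|h|\rangle,\qquad E=\mathbb E\,\mathcal E.$$

We write $\mathcal R$ for any quantity bounded in absolute value by $C\varepsilon(A+E)$. From the identity

$$|X-Y|^2-(|X|-|Y|)^2=4|X||Y|\sin^2(s/2), \tag{C.1}$$

and $\sin(s/2)\ge s/\pi$, we obtain for small $\varepsilon$

$$s\le2(|h|+\mathcal E)\ \text{ on }I,\qquad s^2\le5\mathcal E\ \text{ on }J. \tag{C.2}$$

The second bound uses $|X-Y|+\big||X|-|Y|\big|\le4$ and $2/\pi^2>1/5$.

*Step 1: the value of the loss.* The function $|h|\circ\Theta^{-1}$ is $O(\varepsilon)$-Lipschitz, and $\arg Y$ is uniform given $I$. Comparing its values at $\arg X$ and $\arg Y$ and using (C.2), we get

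$$\mathbb E[|h|1_I]=(1-q)A+\mathcal R,\qquad \mathbb E[|h|1_J]=qA+\mathcal R. \tag{C.3}$$

Since $\Delta=\mathbb E[|h|1_I]-\mathbb E[h1_J]+E$, it follows that

$$(1-2q)A+E+\mathcal R\le\Delta\le A+E. \tag{C.4}$$

*Step 2: the angular error.* Let $\bar u=\langle u\rangle$ and $\tilde u=u-\bar u$. The normalization gives $|\bar u|=O(\varepsilon)\langle|u|\rangle$, so $\langle u^2\rangle=(1+O(\varepsilon^2))\langle\tilde u^2\rangle$.

Let $\chi$ be a periodic function with $\chi'(z+\bar u)=\tilde u(z)$. Both $\chi'$ and $\chi''$ are $O(\varepsilon)$. Taylor's formula gives

$$\mathbb E[\chi(\arg X)-\chi(\arg Y)]=\big\langle\chi(z+\bar u+\tilde u)-\chi(z+\bar u)\big\rangle\ge(1-O(\varepsilon))\langle\tilde u^2\rangle.$$

On $I$, the difference $\chi(\arg X)-\chi(\arg Y)$ is at most $O(\varepsilon)s$. On $J$, it is at most

$$|\chi'(\arg Y)|\,s+O(\varepsilon)s^2\le\frac{\chi'(\arg Y)^2}{2q}+\Big(\frac q2+O(\varepsilon)\Big)s^2.$$

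By (C.2), its expectation is at most $\frac12\langle\tilde u^2\rangle+\frac{5q}2E+\mathcal R$. Hence

$$\langle u^2\rangle\le5qE+\mathcal R. \tag{C.5}$$

Since $|w|\le|h|+|u|$, the first two assertions of the lemma follow from (C.4) and (C.5).

*Step 3: decomposition of $w$.* Until Step 6, assume that $P(|g|=1)=0$. Then $e=(X-Y)/|X-Y|$ is defined almost surely. With $n=e^{i\Theta}$ and $\vartheta=\sin u/((1+h)(1+u'))$, a direct computation gives

$$w=\vartheta g'+hn+(1-\cos u-\vartheta h')\,n.$$

The last coefficient is bounded in absolute value by $\frac34u^2+4h'^2$. Also $\langle h'^2\rangle=-\langle hh''\rangle=O(\varepsilon)A$. By (C.5),

$$\mathbb E[e\cdot w]\ge\mathbb E[\vartheta\,e\cdot g']+\mathbb E[h\,e\cdot n]-\tfrac{15q}4E+\mathcal R. \tag{C.6}$$

*Step 4: the normal part.* We have

$$e\cdot n=\frac{|X|-|Y|}{|X-Y|}+\frac{2|Y|\sin^2(s/2)}{|X-Y|}.$$

By (C.1), the second term lies between $0$ and $\mathcal E/|X|$, so it contributes $\mathcal R$ to $\mathbb E[h\,e\cdot n]$. On $I$, the first term multiplied by $h$ equals $h^2/(|h|+\mathcal E)\ge\frac34|h|-\frac14\mathcal E$. On $J$, this product is at least $-|h|$. By (C.3),

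$$\mathbb E[h\,e\cdot n]\ge\big(\tfrac34-\tfrac{7q}4\big)A-\tfrac14E+\mathcal R. \tag{C.7}$$

*Step 5: the tangential part.* Let $f$ be an optimal discriminator, and let $\phi=f\circ g$. This function is Lipschitz, so it is differentiable at $Z$ almost surely. The inequality $\phi(z)\le f(Y)+|g(z)-Y|$ is an equality at $z=Z$. Hence $\phi'(Z)=e\cdot g'(Z)$.

Let $\tilde\mu=g_\#((1+\vartheta')P)$, which is a probability measure since $\vartheta'=O(\varepsilon)$. Integration by parts and duality give

$$\mathbb E[\vartheta\,e\cdot g']=\langle\phi\rangle-\langle(1+\vartheta')\phi\rangle\ge\Phi_1(g)-W_1(\tilde\mu,Q).$$

Put $\Psi=\Theta+(\vartheta-u)/q$. Both $\Theta$ and $\Psi$ are diffeomorphisms of the circle, and $1+\vartheta'=(1-q)\Theta'+q\Psi'$. Send the part with density $(1-q)\Theta'$ from $g(z)$ to $e^{i\Theta(z)}$, and the part with density $q\Psi'$ from $g(z)$ to $2e^{i\Psi(z)}$. This transports $\tilde\mu$ exactly to $Q$.

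The two costs are $|h|$ and at most $1-h+C(\Psi-\Theta)^2$. Since $|\Psi-\Theta|=O(\varepsilon)|u|$, (C.5) gives $W_1(\tilde\mu,Q)\le q+A+\mathcal R$. With (C.4), this yields

$$\mathbb E[\vartheta\,e\cdot g']\ge\Delta-A+\mathcal R\ge-2qA+E+\mathcal R. \tag{C.8}$$

Substituting (C.7) and (C.8) into (C.6), and taking $\varepsilon$ small,

$$\mathbb E[e\cdot w]\ge\big(\tfrac34-\tfrac{15q}4\big)(A+E)+\mathcal R=\tfrac38(A+E)+\mathcal R\ge\Delta/4. \tag{C.9}$$

*Step 6: all subgradients.* Now take any $g$ as in the lemma, let $w=w(g)$, and fix $\delta>0$. For $\tilde g$ near $g$, a small constant $a\in\mathbb C$ and small $\sigma\ge0$, consider $g_\sigma=\tilde g+a-\sigma w$. By Fubini's theorem, for almost every $a$ we have $P(|g_\sigma|=1)=0$ for almost every $\sigma$.

At such $\sigma$, hold an optimal coupling for $g_\sigma$ fixed. This shows that the upper right derivative of $\sigma\mapsto\Phi_1(g_\sigma)$ is at most $-\mathbb E[e\cdot w]$. By (C.9) for $g_\sigma$, and the continuity of $w(\cdot)$ and $\Delta(\cdot)$, this is at most $-\Delta(g)/4+\delta$.

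The function $\sigma\mapsto\Phi_1(g_\sigma)$ is Lipschitz, so we may integrate the bound. Letting $a\to0$ and then $\delta\to0$ gives $\Phi_1^\circ(g;-w)\le-\Delta(g)/4$. The last assertion follows from the definition of $\partial\Phi_1$. □

### C.2 Proof of Lemma 5.2

*Proof.* On $\{Z\in B\}$, let $e=\nabla c(X-Y)$, and set $e=0$ elsewhere. This vector is bounded and defined almost surely, because for $p<2$ the hypothesis gives $X\ne Y$ almost surely on $\{Z\in B\}$.

For bounded $x$ and $|y|\le\delta\le1/2$, the remainder $c(x+y)-c(x)-\nabla c(x)\cdot y$ is at most $C\delta^2$ if $p\ge2$. If $p<2$, it is at most $C\min\{\delta^p,\delta^2|x|^{p-2}\}$. Summing over dyadic ranges of $|X-Y|$, we find that any random displacement $\mathsf d$ with $|\mathsf d|\le\delta$ that vanishes off $\{Z\in B\}$ satisfies

$$\mathbb E\,c(X+\mathsf d-Y)\le\Phi_p(g)+\mathbb E[e\cdot\mathsf d]+C\delta^2\log(1/\delta). \tag{C.10}$$

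Take $\mathsf d=\pm\delta v(Z)$ with $v\in C_c^\infty(B)$ and $|v|\le1$, and let $\delta\to0$. Local minimality gives $\mathbb E[e\mid Z]=0$.

Suppose the conclusion fails. Then some coordinate $e_j$ is nonzero with positive probability. Let $\pi$ be the optimal coupling, and define

$$\pi_\pm=\big(1\pm e_j/\|e\|_\infty\big)\pi,\qquad m(z)=\mathbb E[e_je\mid Z=z]/\|e\|_\infty.$$

Both $\pi_\pm$ are probability measures with latent marginal $P$, and their average is $\pi$. The conditional mean of $e$ given $Z=z$ under $\pi_\pm$ is $\pm m(z)$. The coordinate $m_j$ is nonnegative and is positive on a set of positive measure.

Choose a smooth chart inside $B$ in which $P$ is Lebesgue measure, and a smooth $\chi$ compactly supported in the chart with $\int m_j\chi^2>0$. Such charts cover $B$: in any chart, replace the first coordinate by the integral of the density in that variable. For large $N$ and $a=\pm N^{-k-1}$, put

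$$\xi(z)=a\chi(z)\cos(Nz_1),\qquad v(z)=a\chi(z)\sin(Nz_1)\,\mathbf e_j,$$

where $\mathbf e_i$ denotes a coordinate vector. Then $\|v\|_{C^k}=O(1/N)$.

Let $\phi_\pm$ be the inverses of the diffeomorphisms $z\mapsto z\pm\xi(z)\mathbf e_1$. The measures $(\phi_\pm)_\#P$ have densities $1\pm\partial_1\xi$, so their average is exactly $P$. We therefore obtain a coupling of $P$ and $Q$ by choosing a uniform sign, drawing $(Z,Y)\sim\pi_\pm$, and returning $(\phi_\pm(Z),Y)$.

Use this coupling for $g+v$. The displacement $(g+v)(\phi_\pm(Z))-g(Z)$ is $O(|a|)$, so (C.10) gives

$$\Phi_p(g+v)-\Phi_p(g)\le\tfrac12\int m\cdot(g\circ\phi_+-g\circ\phi_-)+\tfrac12\int m\cdot(v\circ\phi_+-v\circ\phi_-)+O(a^2\log N).$$

Changing the sign of $a$ exchanges $\phi_+$ and $\phi_-$. We choose the sign that makes the first integral nonpositive.

For the second integral, $\phi_\pm(z)=z\mp\xi(z)\mathbf e_1+O(a^2N)$. Since $|a|N^2\le1$,

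$$\tfrac12(v\circ\phi_+-v\circ\phi_-)=-\xi\,\partial_1v+O(|a|^3N^2)=-a^2N\chi^2\cos^2(Nz_1)\,\mathbf e_j+O(a^2).$$

The Riemann–Lebesgue lemma now yields

$$\Phi_p(g+v)-\Phi_p(g)\le-a^2N\Big(\tfrac12\int m_j\chi^2+o(1)\Big)+O(a^2\log N).$$

This is negative for large $N$, which contradicts local minimality. □

### C.3 Proof of Lemma 5.3

*Proof.* We begin with an observation that is also used in the next proof. Suppose $\Pr(Z\in F,\ X\ne Y)>0$ for a Borel set $F$. Localize near an off-diagonal point in the support of $(X,Y)$ on this event. We find open balls $U,V\subset\mathbb R^D$ with disjoint closures, a unit vector $\mathbf n$, and constants $\kappa>0$ and $b\in(0,1)$ such that

$$\nabla c(x-y)\cdot\mathbf n\le-\kappa\qquad(x\in U,\ y\in V), \tag{C.11}$$

and the set

$$E=\{z\in F:\ g(z)\in U,\ \Pr(Y\in V\mid Z=z)\ge b\}$$

has positive measure.

If the lemma fails, we may take $F=\{\operatorname{rank}Dg=r\}$ for some $r<d$. Choose a point of $E$ all of whose neighborhoods meet $E$ in positive measure. Near it, take $C^k$ coordinates $(t_1,\dots,t_d)$ whose first $r$ entries are components of $g$. The rank condition gives $\partial_dg=0$ on $E$.

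Move the origin to a density point of $E$ that belongs to $E$. The $C^{k-1}$ map $\partial_dg$ vanishes on a set of density one at the origin. Its Taylor polynomial of degree $k-1$ is therefore zero, since a nonzero leading term would make the map nonzero on a cone near the origin. Thus $\partial_dg=o(|t|^{k-1})$.

Divide the cube $[-\ell,\ell]^d$ into segments parallel to the $t_d$ axis. As $\ell\to0$, the oscillation of $g$ on each segment is $o(\ell^k)$, uniformly. Call a segment good if $E$ fills at least half of its length. The other segments have total volume $o(\ell^d)$.

For small $\ell$, the density of $P$ varies by a factor less than two on the cube. On a good segment, the mass sent to $V$ is then at least the mass of the central part $\{|t_d|\le b\ell/4\}$. We modify the coupling on each good segment without changing either marginal. The central part is coupled independently with a multiple of the target mass in $V$, and the two remainders are coupled independently with each other. Each target point stays paired with the same segment, so the total cost increases by $o(\ell^{k+d})$.

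Let $\chi\ge0$ be a nonzero smooth function supported in $(-1,1)^{d-1}\times(-b/4,b/4)$, and put $v(t)=\delta\ell^k\chi(t/\ell)\mathbf n$. Then $\|v\|_{C^k}\le C\delta$ uniformly in $\ell$. By (C.11), adding $v$ lowers the cost on the good segments by at least $c_1\delta\ell^{k+d}$ for some $c_1>0$. It raises the cost on the other segments by $o(\ell^{k+d})$.

Hence, for every $\delta>0$, we have $\Phi_p(g+v)<\Phi_p(g)$ once $\ell$ is small. This contradicts local minimality. □

### C.4 Proof of Lemma 5.4

*Proof.* Suppose the lemma fails, and take $U,V,\mathbf n,\kappa,E$ as in (C.11) with $F=\{\operatorname{rank}Dg=d\}$. Choose an open set $B$ that meets $E$ in positive measure and on which $g$ is a diffeomorphism. Let $\varrho$ be the density of $g_\#(P|_B)$, which is continuous and positive on $g(B)$.

Work on a closed ball $\Omega$ containing $\operatorname{supp}Q$ and a neighborhood of $g(S^d)$. Kantorovich duality states that

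$$\Phi_p(g)=\max_f\Big\{\mathbb Ef(X)+\mathbb Ef^c(Y)\Big\},\qquad f^c(y)=\min_{x\in\Omega}\{c(x-y)-f(x)\}.$$

We may restrict $f$ to the compact class of functions that vanish at the center of $\Omega$ and are $L$-Lipschitz, for a fixed $L$.

For every maximizer $f$, the inequality $f(x)\le c(x-Y)-f^c(Y)$ is almost surely an equality at $x=X$. By Rademacher's theorem and (C.11), $\partial_{\mathbf n}f\le-\kappa$ almost everywhere on $g(E\cap B)$. Take a smooth bump $\chi\ge0$ concentrated near a density point of this set. Since $|\partial_{\mathbf n}f|\le L$, we can arrange that

$$\int\chi\varrho\,\partial_{\mathbf n}f<0\qquad\text{for every maximizer }f.$$

Let $g_s=g+s\,\chi(g)\mathbf n$ on $B$ and $g_s=g$ elsewhere. Then $g_s\to g$ in $C^k$ as $s\downarrow0$. Let $f_s$ be a maximizer for $g_s$. Along a subsequence, $f_s$ converges uniformly to a maximizer $f$ for $g$. Duality gives

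$$\frac{\Phi_p(g_s)-\Phi_p(g)}s\le\int\frac{f_s(x+s\chi(x)\mathbf n)-f_s(x)}s\,\varrho(x)\,dx.$$

The difference quotients are uniformly bounded and supported in $\operatorname{supp}\chi$. Testing against a smooth function and changing variables shows that they converge in distributions to $\chi\,\partial_{\mathbf n}f$. They therefore converge weak-* in $L^\infty$. The right side tends to $\int\chi\varrho\,\partial_{\mathbf n}f<0$, which contradicts local minimality. □
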